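\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}

\title{The least number of sampling operations needed to reproduce a purely sequential rule in shifted exponential and normal models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} Double sequential sampling aims to end with the sample of the purely sequential rule while using fewer sampling operations, and it saves a fixed fraction of them. This paper determines how much can be saved. We consider the rule that stops at the first $n\ge m$ with $n\ge dU_n$, where $U_n$ is the unbiased estimator of a shifted exponential scale or of a normal variance. The pilot size $m$ is fixed and the target sample size $n^*=d\,\E U_n$ is large. Suppose that the final sample size must equal that of the purely sequential rule except with probability $\eps\le 1/\log n^*$. Then the least expected number of operations, in the worst case over the location parameter, is
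\[
\log_2\log n^*+\log_2\min\{\log(1/\eps),\,n^*\}+O(1),
\]
uniformly in $\eps$ and including $\eps=0$. An explicit scheme attains this without knowing the scale, and the lower bound holds even if the scale is known. Suppose instead that only the distributions of the two sample sizes must agree, to total variation $\Lambda^{-s}$ throughout $\Lambda\le n^*\le2\Lambda$, with $s>0$ fixed. Then a randomized scheme with a bounded number of operations exists if and only if $s<1$.

\section{Introduction}\label{sec1}

Many experiments pay both for observations and for the occasions on which observations are collected. A visit to a field station or a run of a life test has a set-up cost whether it yields one measurement or fifty. When a scale parameter is unknown, the purely sequential rule of \citet{anscombe} and \citet{chowrobbins} is economical in observations, but it needs one sampling operation for each of them. \citet{liu} and \citet{hu} therefore designed schemes that collect much of the data in batches and still end at, or very near, the purely sequential sample size.

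Recently, \citet{rj} applied Hu's double sequential scheme to a test comparing the locations of two shifted exponential populations. Their analysis rests on their Lemma 1: in each population, the scheme ends with exactly the purely sequential sample, except with a probability that is polynomially small in the target size $n^*$. The number of operations, however, remains proportional to $n^*$. This raises the question of how few operations are compatible with such a guarantee. We answer it up to an additive constant.

Our results hold for shifted exponential and for normal observations, with a fixed pilot size and large $n^*$. Lower bounds on expectations refer to the worst case over the location.
\begin{enumerate}
\item The purely sequential sample can be reproduced with certainty in $\log_2(n^*\log n^*)+O(1)$ operations on average. Every scheme whose sample size merely has the purely sequential distribution, at all parameter values, almost surely uses at least as many operations as ours.
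\item For every mismatch probability $\eps\le1/\log n^*$, we find the least expected number of operations up to a constant that does not depend on $\eps$. At the polynomial accuracy of \citet{rj} it is $2\log_2\log n^*+O(1)$.
\item If only approximate agreement in distribution is required, over a range $\Lambda\le n^*\le2\Lambda$, there is a threshold at total variation $1/\Lambda$. For a fixed $s>0$, accuracy $\Lambda^{-s}$ needs $\log_2\{1/(1-s)\}+O(1)$ operations if $s<1$, and order $\log\log\Lambda$ operations if $s\ge1$.
\end{enumerate}

Section \ref{sec2} gives a numerical example, and Section \ref{sec3} sets up the problem. Section \ref{sec4} defines the scheme, relates it to earlier work and states the results. Section \ref{sec5} lists what remains open. The proofs are in the Appendix.

\section{A Motivating Example on the Number of Sampling Operations}\label{sec2}

The purely sequential rule stops when $n(n-1)\ge dV_n$, where $V_n=(n-1)U_n$ never decreases. After $T$ observations, it therefore cannot stop at any $n>T$ with $n(n-1)<dV_T$. One may go to the first $n$ with $n(n-1)\ge dV_T$ in a single batch.

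Consider an idealized data set in which every $U_n$ equals the true scale. For $n^*=600$ and $m=13$, the largest case simulated by \citet{rj}, the successive sample sizes are
\[
13,\ 86,\ 227,\ 369,\ 471,\ 532,\ 565,\ 583,\ 592,\ 596,\ 598,\ 599,\ 600.
\]
Table \ref{tab1} compares the counts, with the pilot counted as one operation. The constants $k$ and $\rho$ belong to the double sequential scheme described in Section \ref{sec3}. The second row uses a design from their precipitation study. The entries are exact for the idealized data and are not simulation results. For the first row, their simulated averages are $587.48$ (purely sequential) and $246.34$ (double sequential).

\begin{table}[ht]
\centering
\caption{Sampling operations for the idealized data. All three schemes end with the same sample.}\label{tab1}
\begin{tabular}{ccccccc}
\toprule
$n^*$&$m$&$k$&$\rho$&Purely sequential&Double sequential&Look-ahead\\
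\midrule
600&13&6&0.7&588&248&13\\
55.67&8&3&0.6&49&31&8\\
\bottomrule
\end{tabular}
\end{table}

\section{The Problem Formulation}\label{sec3}

Let $X_1,X_2,\dots$ be independent observations from one of two models.
\begin{itemize}
\item \emph{Shifted exponential.} The density is $\sigma^{-1}e^{-(x-\mu)/\sigma}I(x\ge\mu)$, with $\mu,\sigma>0$. Put $V_n=\sum_{i\le n}(X_i-X_{n(1)})$, where $X_{n(1)}$ is the sample minimum, and put $a=1$, $n^*=d\sigma$.
\item \emph{Normal.} The distribution is $\mathcal N(\mu,\sigma^2)$. Put $V_n=\sum_{i\le n}(X_i-\bar X_n)^2$, $a=1/2$, $n^*=d\sigma^2$.
\end{itemize}
Here $d>0$ is known. The pilot size $m$ is fixed, with $m\ge2$ in the first model and $m\ge3$ in the second. With $U_n=V_n/(n-1)$, the purely sequential rule is
\begin{equation}\label{pure}
N'=\inf\{n\ge m:\ n\ge dU_n\}.
\end{equation}

\citet{rj} test $\mu_1-\mu_2=\Delta_0$ against $\mu_1-\mu_2=\Delta_1$ for two shifted exponential populations. They sample each population separately, with a common $d$ determined by the level and the costs, and they reject when the difference of the two minima exceeds a constant. Their double sequential scheme takes groups of $k$ observations until $n\ge\rho\,dU_n$, and then single observations until $n\ge dU_n$. Its sample size is at least $N'$, and it uses about $(1-\rho+\rho/k)n^*$ operations. Since the populations are sampled separately, it is enough to study one.

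A \emph{scheme} is a sequence of sample sizes $m=T_1<T_2<\dots<T_\xi=N$. The decision to stop at $T_j$, and otherwise the value of $T_{j+1}$, may depend on $X_1,\dots,X_{T_j}$ and on an independent random element whose law does not involve $(\mu,\sigma)$. That element may include all the data from the other population. Thus $\xi$ is the number of sampling operations, and $N$ counts every observation drawn. We want to minimize $\E\xi$ subject to either
\[
\PP(N\ne N')\le\eps\qquad\text{or}\qquad \TV(N,N'):=\sup_{I}|\PP(N\in I)-\PP(N'\in I)|\le\eps .
\]
The first requirement implies the second. Throughout, $\log$ is the natural logarithm.

\section{A Look-Ahead Sampling Strategy}\label{sec4}

For $0<\eps<1$ and integers $j,k,t\ge1$, put
\[
x_{j,k}=\log\frac{2j(j+1)k(k+1)}{\eps},\qquad
L_{j,k}=\Big(k-\sqrt{2kx_{j,k}/a}\Big)^+,\qquad
H_t=t+\sqrt{2tx_{1,t}/a}+\frac{x_{1,t}}a .
\]
The scheme $\cS_\eps$ starts with $T_1=m$. It stops at $T_j$ if $N'\le T_j$, which can be checked from the data in hand. Otherwise it continues to
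\begin{equation}\label{rule}
T_{j+1}=\min\Big\{n>T_j:\ n(n-1)\ge dV_{T_j}\Big(1+\frac{L_{j,\,n-T_j}}{H_{T_j-1}}\Big)\Big\}.
\end{equation}
The right side of the inequality is a lower prediction bound for $dV_n$. For $\eps=0$ we replace the ratio by zero, so that $\cS_0$ is the scheme of Section \ref{sec2}. We write $\xi_\eps$ for the number of operations of $\cS_\eps$.

\subsection{Why Look-Ahead Sampling?}

The two-stage procedure of \citet{stein} and the three-stage procedure of \citet{hall81} use a bounded number of operations, but they do not reproduce $N'$. With fixed design constants, the accelerated, group and double sequential schemes \citep{hall83,mw,hu,hz} use a number of operations proportional to $n^*$. The closest earlier scheme is that of \citet{liu}, which takes a bounded number of batches of data-dependent size and then single observations. Schemes of that form need a positive power of $n^*$ operations to reproduce $N'$ (Remark \ref{remliu}).

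The closest lower bounds known to us are those of \citet{bartroff06,bartroff07}. He minimizes a weighted sum of overshoot and number of stages for a process with known drift, in a regime where the best number of stages is bounded. He shows that a stage can reduce the distance to the boundary only to about its square root, and we use this idea in both our upper and lower bounds. Iterated square roots also produce a double logarithm in batched bandit problems \citep{perchet}.

The idea behind $\cS_0$, skipping sample sizes at which a boundary cannot be reached, is elementary, and we claim no novelty for it. The bounds $H_t$ give a confidence sequence in the sense of \citet{darling}. Our contribution is to determine the optimal number of operations. Put
\[
\ell=\min\{\log(1/\eps),\,n^*\},\qquad \Psi=\log_2\log n^*+\log_2\ell .
\]
The following informal picture explains $\Psi$. A step of $\cS_0$ roughly halves $\log(n^*/T_j)$, which has to fall from $\log n^*$ to $1/n^*$. At small sample sizes, and within $\ell$ observations of the end, a run of very small increments of $V_n$ is more likely than $\eps$. In those two stretches no scheme can move much faster than $\cS_0$. In between, one operation reduces a distance $y$ to about $\sqrt{\ell y}$. In order, the three stretches cost
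\[
\log_2\frac{\log n^*}{\log(en^*/\ell)},\qquad \log_2\log(en^*/\ell),\qquad \log_2\ell
\]
operations, and these add up to $\Psi$.

\subsection{Asymptotic Properties}

We first record a guarantee that holds without any asymptotics. In the theorems that follow it, $C$ depends only on $m$.

\begin{lemma}\label{lem1}
For all $0\le\eps<1$ and all $d,\mu,\sigma$, the scheme $\cS_\eps$ satisfies $N\ge N'$ and $\PP(N\ne N')\le\eps$.
\end{lemma}

\begin{theorem}[Exact reproduction]\label{thm1}\mbox{}
\begin{enumerate}[(i)]
\item If the sample size $N$ of a scheme has the same distribution as $N'$ for every $(\mu,\sigma)$, then $N=N'$ and $\xi\ge\xi_0$ almost surely.
\item For $n^*\ge C$, we have $|\E\xi_0-\log_2(n^*\log n^*)|\le C$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Reproduction with high probability]\label{thm2}
Fix $d$ and $\sigma$ with $n^*\ge C$, and let $0\le\eps\le1/\log n^*$.
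\begin{enumerate}[(i)]
\item For every $\mu$, we have $\E\xi_\eps\le\Psi+C$.
\item Every scheme with $\sup_\mu\PP_{\mu,\sigma}(N\ne N')\le\eps$ has $\sup_\mu\E_{\mu,\sigma}\xi\ge\Psi-C$. The scheme may depend on $\sigma$.
\end{enumerate}
\end{theorem}

For the weaker requirement, fix $d$. Let $\Xi(\Lambda,\eps)$ be the infimum of $\sup\E\xi$ over all schemes with $\sup\TV(N,N')\le\eps$. Both suprema are over the $(\mu,\sigma)$ with $\Lambda\le n^*\le2\Lambda$, and the scheme may depend on $\Lambda$.

\begin{theorem}[Reproduction in distribution]\label{thm3}
Let $\Lambda\ge C$ and $0\le\eps\le1$.
\begin{enumerate}[(i)]
\item We have $\displaystyle\Xi(\Lambda,\eps)\ge\log_2\frac{\log\Lambda}{\log(2+\eps\Lambda)}-C$.
\item If $\eps\ge(\log\Lambda)^{40}/\Lambda$, then $\displaystyle\Xi(\Lambda,\eps)\le\log_2\frac{\log\Lambda}{\log(2+\eps\Lambda)}+C$.
\end{enumerate}
\end{theorem}

For fixed $s\in(0,1)$ and large $\Lambda$, this gives $\Xi(\Lambda,\Lambda^{-s})=\log_2\{1/(1-s)\}+O(1)$. For $s\ge1$, Lemma \ref{lem1} and Theorems \ref{thm2}(i) and \ref{thm3}(i) give
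\[
\log_2\log\Lambda-C\le\Xi(\Lambda,\Lambda^{-s})\le2\log_2\log\Lambda+\log_2s+C .
\]
Applying Lemma \ref{lem1} and Theorems \ref{thm1} and \ref{thm2} to each of two populations gives the following.

\begin{corollary}\label{cor}
In the test of \citet{rj}, sample each population by $\cS_\eps$, and let $d\to\infty$ with the scales fixed.
\begin{enumerate}[(i)]
\item For $\eps=0$, the samples, decision and risk are those of the purely sequential test. Population $i$ needs $\log_2(n_i^*\log n_i^*)+O(1)$ operations on average.
\item For $\eps=d^{-s}$ with $s>0$ fixed, the samples and decision are those of the purely sequential test with probability at least $1-2d^{-s}$. Population $i$ needs $2\log_2\log n_i^*+O(1)$ operations on average.
\end{enumerate}
Both counts are optimal up to an additive constant, in the sense of Theorem \ref{thm2}(ii).
\end{corollary}

\begin{remark}\label{remliu}
Suppose that a scheme uses only differences of observations, and that it takes single observations after its $j$th operation, with $j$ fixed. If $\PP(N\ne N')\to0$ as $n^*\to\infty$, then $\E\xi$ is at least a constant multiple of $(n^*)^{2^{-j-1}}$. The proof is at the end of the Appendix.
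\end{remark}

\begin{remark}
Corollary \ref{cor} does not assert the risk efficiency stated in Theorem 3(i) of \citet{rj}, and we do not use that statement. When the costs tend to zero with the other constants fixed, their benchmark risk is exponentially small in $d$. Under the purely sequential, double sequential and look-ahead schemes, the second population stops at the pilot with probability of order $d^{-(m-1)}$. Given that event, the type II error probability is bounded away from zero. The risk ratio therefore diverges in that regime.
\end{remark}

\section{Concluding Thoughts}\label{sec5}

The guarantee behind double sequential sampling can be kept with $2\log_2\log n^*+O(1)$ operations, and this cannot be improved beyond an additive constant. Certainty costs $\log_2(n^*\log n^*)+O(1)$ operations. The scheme $\cS_0$ has no tuning constants and changes nothing in the final inference, so it is the natural choice at moderate sample sizes.

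The additive constants in our proofs are large and have not been optimized. Theorem \ref{thm2} does not cover $\eps>1/\log n^*$. Theorem \ref{thm3} does not determine $\Xi$ up to an additive constant when $\eps<(\log\Lambda)^{40}/\Lambda$. In particular, for $\eps=\Lambda^{-s}$ with $s\ge1$, the coefficient of $\log_2\log\Lambda$ is only shown to lie between $1$ and $2$.

\section*{Appendix: Proofs}

Write $\lambda=n^*$. Except in Lemma \ref{lem1} and Theorem \ref{thm1}(i), $\lambda$ is large. The positive constants $c$ and $C$ depend only on $m$ and may change from line to line. We fix $\kappa=10^{-4}$. We first collect some facts about the purely sequential rule.

\paragraph{The random walk.}
Define $S_t$ by $\lambda S_t=dV_{t+1}$, so that $S_0=0$. Let $\cF_t$ be generated by the random element and the differences $X_i-X_1$, $i\le t+1$. Then $S_{t+1}-S_t$ is independent of $\cF_t$ and has the gamma distribution with mean $1$ and shape $a$.

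In the normal model this is Helmert's transformation. In the exponential model \citep[cf.][]{ls}, the variables $E=n(X_{n(1)}-\mu)/\sigma$ and $E'=(X_{n+1}-\mu)/\sigma$ are standard exponential, independent of each other and of $\cF_{n-1}$. The increment $(V_{n+1}-V_n)/\sigma=(E'-E/n)^++(E-nE')^+$ is then standard exponential by lack of memory.

Put
\[
g(t)=\frac{t(t+1)}\lambda,\qquad G_t=S_t-g(t),\qquad \tau=N'-1=\inf\{t\ge m-1:G_t\le0\}.
\]
We call $t_j=T_j-1$ the $j$th \emph{look}. Under \eqref{rule}, the batch after $t=t_j$ is the least $k\ge1$ with
\begin{equation}\label{rule2}
g(t+k)\ge S_t+(S_t/H_t)L_{j,k}.
\end{equation}
When a stopping time $\nu$ is under discussion, we write $S'_k=S_{\nu+k}-S_\nu$.

\paragraph{Gamma estimates.}
The Chernoff bounds for the gamma distribution \citep[Section 2.4]{blm}, with Doob's inequality, give for $x>0$
\begin{equation}\label{tail}
\PP\Big\{\max_{k\le b}(k-S_k)\ge\sqrt{2bx/a}\Big\}\le e^{-x},\qquad
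\PP\big\{S_b-b\ge\sqrt{2bx/a}+x/a\big\}\le e^{-x}.
\end{equation}
In the other direction, for $0<u\le1$ and $0\le z\le b/2$,
\begin{equation}\label{small}
\PP(S_b\le ub)\ge c\,u^{b},\qquad \PP(S_b\le b-z)\ge c\,e^{-2z^2/b}.
\end{equation}
Indeed, a change of scale gives $\PP(S_b\le ub)=u^{ab}\,\E[e^{a(1-u)S_b};S_b\le b]$, and $\PP(b-\sqrt b\le S_b\le b)\ge c$. This proves the first bound. For the second, take $u=1-z/b$ and use $\log u\ge-z/b-z^2/b^2$ and $z/\sqrt b\le z^2/b+1/4$. We also use that, for $b\ge2$, the density of $S_b$ is unimodal and at most $C/\sqrt b$.

\paragraph{Passage times.}
For $0\le y\le\lambda/8$, let $\nu(y)=\inf\{t\ge\lambda/2:G_t\le y\}$. Then $\tau\le\nu(0)$, with equality if $\tau\ge\lambda/2$. Let $\cE$ be the event that $|S_t-t|\le t^{3/4}$ for all $t\ge\lambda^{1/4}$. We have
\begin{equation}\label{basic}
\PP(\cE^c)\le C\lambda^{-4},\qquad \E\,\nu(0)^2\le C\lambda^2,\qquad \PP(\tau<\lambda/2)\le C/\lambda .
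\end{equation}
The first two bounds follow from \eqref{tail}, since $g(t)\ge2t$ for $t\ge2\lambda$. For the third, $\cE$ rules out $\lambda^{1/4}\le\tau<\lambda/2$. For $m-1\le t<\lambda^{1/4}$, sum the Chernoff bounds $\PP(G_t\le0)\le\{e(t+1)/\lambda\}^{at}$ and use $a(m-1)\ge1$.

Since $G_t=(S_t-t)+t(\lambda-t-1)/\lambda$, the event $\cE$ is contained in
\[
A(y)=\{|\nu(y)-\lambda|\le2y+3\lambda^{3/4}\}\in\cF_{\nu(y)} .
\]
Also $G_t\ge G_{t-1}-2t/\lambda$. Hence on $A(y)$, with $\nu=\nu(y)$,
\begin{equation}\label{atnu}
2\lambda/3\le\nu\le4\lambda/3,\qquad y-3<G_\nu\le y .
\end{equation}
Given $\ell\le\lambda$ and $\kappa^{-4}\le y\le\kappa\ell$, put $\eta=\eta(y)=y/\ell+y^{-1/4}\le2\kappa$. Since $g(\nu+k)-g(\nu)=k(2\nu+k+1)/\lambda$, on $A(y)$ we have
\begin{equation}\label{slope}
k(2-7\eta)\le g(\nu+k)-g(\nu)\le k(2+7\eta),\qquad 0\le k\le y .
\end{equation}
We shall use the two recursions
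\begin{equation}\label{halve}
y_{i+1}=\tfrac12y_i\{1\pm20\,\eta(y_i)\},\qquad 1\le y_0\le\kappa\ell .
\end{equation}
Each falls below $\kappa^{-4}$ after $\log_2y_0+O(1)$ steps. This is because the $y_i$ decrease geometrically, so that $\sum_i\eta(y_i)\le C$ over these steps.

\paragraph{The exact step.}
Let $F(t)$ be the least integer $s\ge0$ with $g(s)\ge S_t$. The map $F$ is nondecreasing, and $t<F(t)\le\tau$ for $m-1\le t<\tau$. Let $M(t)$ be the number of iterations of $F$ that lead from $t$ to $\tau$, with $M(t)=0$ for $t\ge\tau$. Then $M$ is nonincreasing, $M(t)\le(\tau-t)^+$, and $\xi_0=1+M(m-1)$. Since $F(t)\ge\sqrt{\lambda S_t}-1$, on $\cE$ we have
\begin{equation}\label{logstep}
\log\{\lambda/F(t)\}\le\tfrac12\log(\lambda/t)+\kappa/8,\qquad t\ge\lambda^{1/4}.
\end{equation}

\begin{lemma}\label{lem2}
(i) For $1\le y\le\kappa\lambda$, we have $\E\{M(\nu(y))-\log_2y\}^+\le C$.

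\noindent(ii) We have $\E\{M(m-1)-\log_2(\lambda\log\lambda)\}^+\le C$.
\end{lemma}

\begin{proof}
(i) Define $\eta$ with $\ell=\lambda$, and write $\nu=\nu(y)$. Always $M(\nu)\le\nu(0)-\nu$. On $A(y)$ we have $g(\nu+k)-g(\nu)\ge4k/3$ for all $k$. Hence $\PP\{\nu(0)-\nu>k\mid\cF_\nu\}\le e^{-ck}$ for $k\ge6y$. Together with \eqref{basic}, this gives
\begin{equation}\label{crude}
\E[M(\nu)^2;A(y)]\le Cy^2,\qquad \E[M(\nu);A(y)^c]\le C/\lambda .
\end{equation}
Let $y\ge\kappa^{-4}$, $b=\lfloor y(1-8\eta)/2\rfloor$ and $y'=y(1+20\eta)/2$. On $A(y)$, \eqref{atnu} and \eqref{slope} give $g(\nu+b)-g(\nu)\le y(1-4\eta)<G_\nu$, so $F(\nu)>\nu+b$. Except with conditional probability $e^{-c\sqrt y}$, we have $S_b'\le b+y^{3/4}$, and then
\[
G_{\nu+b}\le y-b(1-7\eta)+y^{3/4}\le y' .
\]
In that case $F(\nu)\ge\nu(y')$. By \eqref{crude} and the Cauchy--Schwarz inequality,
\[
M(\nu(y))\le1+M(\nu(y'))+R_y,\qquad R_y\ge0,\quad \E R_y\le Cye^{-c\sqrt y}+C/\lambda .
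\]
Iterate along \eqref{halve} with the plus sign. The terms $\E R_y$ have a bounded sum, and \eqref{crude} handles the first level below $\kappa^{-4}$.

(ii) Each iteration advances by at least one, and $F(t)\ge\sqrt\lambda-1$ once $S_t\ge1$. So we reach $\tau$ or pass $\lambda^{1/4}$ within $1+\inf\{t:S_t\ge1\}$ iterations, a number with bounded mean. On $\cE$, by \eqref{logstep}, a further $\log_2\log\lambda+C$ iterations reach $\tau$ or an index $t\ge(1-\kappa/2)\lambda$. On $\cE$, such an index is at least $\nu(\kappa\lambda)$. Now apply (i), and note that $\E[\tau;\cE^c]\le C/\lambda$.
\end{proof}

\paragraph{Reduction to invariant schemes.}
Call a scheme \emph{invariant} if its decision at a look $t$ is $\cF_t$-measurable. We use the Hunt--Stein averaging argument \citep[see][]{kiefer}. Run a given scheme on the sequence $X_i-X_1+W$, where $W$ is independent of the data and uniform on $(0,h)$. The new scheme is invariant, and $N'$ is unchanged.

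The new input is the error sequence $(X_i-\mu)$ shifted by $W-(X_1-\mu)$. Its law is therefore within total variation $\E|X_1-\mu|/h$ of the law of the data when $\mu$ is drawn uniformly from $(0,h)$. Hence, for each $\sigma$, each of
\[
\PP(N\ne N'),\qquad\TV(N,N'),\qquad\E\min(\xi,\lambda)
\]
for the new scheme is at most its supremum over $\mu$ for the old scheme, plus $o(1)$ as $h\to\infty$. For the lower bounds, it thus suffices to bound $\E\min(\xi,\lambda)$ for invariant schemes with a slightly larger tolerance. Those proofs allow $N=\xi=\infty$.

\begin{proof}[\textbf{Proof of Lemma \ref{lem1}}]
By construction $N\ge N'$. For $\eps=0$, the claim follows from $F(t)\le\tau$.

For $\eps>0$, \eqref{tail} shows that $S_t\le H_t$ for all $t$, except with probability $\sum_te^{-x_{1,t}}=\eps/4$. The looks are stopping times. So $S_{t_j+k}-S_{t_j}\ge L_{j,k}$ for all $j\le\xi$ and all $k$, except with probability $\sum_{j,k}e^{-x_{j,k}}=\eps/2$. Suppose that both hold, and let $t=t_j<\tau$ and $0<k<t_{j+1}-t$. By \eqref{rule2}, $g(t+k)<S_t+L_{j,k}\le S_{t+k}$. Hence $\tau\ge t_{j+1}$, and the scheme never passes $\tau$.
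\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm1}}]
(i) For $n\ge m$, the events $\{N\le n\}$ and $\{N'\le n\}$ depend only on $X_1,\dots,X_n$ and the random element. They have equal probabilities for all $(\mu,\sigma)$. The statistic $(X_{n(1)},V_n)$, or $(\bar X_n,V_n)$ in the normal model, is complete and sufficient. So the two events have the same conditional probability given this statistic. For the second event that probability is $1$ on $\{n\ge dU_n\}$. Hence $N\le N'$ almost surely, and equality of the distributions gives $N=N'$.

Suppose that with positive probability $t_j<\tau$ and $t_{j+1}>F(t_j)$. Almost surely $g(F(t_j))>S_{t_j}$. Given the past, there is positive probability that the next $F(t_j)-t_j$ observations increase $V$ so little that $\tau\le F(t_j)$. It suffices that they lie just above the current minimum, or near the current mean in the normal model. This would give $N>N'$, a contradiction.

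So $t_{j+1}\le F(t_j)$ at every step. Since $F$ is nondecreasing, induction shows that the $j$th look never exceeds that of $\cS_0$. Therefore $\xi\ge\xi_0$.

(ii) The upper bound is Lemma \ref{lem2}(ii). The lower bound is the case $\eps=0$ of Theorem \ref{thm2}(ii), proved below, since $\E\xi_0$ does not depend on $\mu$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm2}(i)}]
Every step of $\cS_\eps$ goes at least as far as $F$, so at most $M(t)$ operations follow a look at $t$. Let $c_0$ be a small constant, chosen below. If $\ell\ge c_0\lambda$, Lemma \ref{lem2}(ii) gives the result. Assume therefore that $\log\log\lambda\le\ell=\log(1/\eps)<c_0\lambda$.

By Lemma \ref{lem2}(ii), an event of probability $O(1/\log\lambda)$ contributes $O(1)$ to $\E\xi_\eps$. Using \eqref{tail} and \eqref{basic}, we may thus assume the following:
\begin{itemize}
\item $\cE$ holds, and $S_{m-1}\ge\lambda^{-1/3}$;
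\item $|S_t-t|\le H_t-t$ for all $t$;
\item among the first $\ell^2$ batches, a batch of size $b$ increases $S$ by at most $b+C(\sqrt{b\ell}+\ell)$.
\end{itemize}
The last item uses $x=2\ell$ and fails with probability at most $\ell^2e^{-2\ell}$.

Put $\phi(k)=\{(\ell+\log k)/k\}^{1/2}$. Then $\phi(k)$ decreases and $k\phi(k)$ increases. For $j\le\ell^2$ and $t\ge\ell$, we have $1-C\phi(k)\le L_{j,k}/k\le1$ and $1-C\phi(t)\le S_t/H_t\le1$. By \eqref{rule2}, the batch size $b$ after such a look satisfies
\begin{equation}\label{step}
g(t+b)\ge S_t+b-Cb\{\phi(b)+\phi(t)\}.
\end{equation}
We follow the scheme through three stretches. If it stops sooner, the count is only smaller.

\emph{Early stretch.} The second look is at least $\lambda^{1/4}$. Let $K$ be a large constant, and take $c_0\le(eK)^{-2}$. By \eqref{logstep}, at most
\[
\log_2\frac{\log\lambda}{\log(\lambda/\ell)}+2
\]
further steps reach a look $t\ge K\ell$. At that look $\phi(t)^2\le2/K$. Since $b\phi(b)\le(t+b)\phi(t)$, \eqref{step} gives $g(t+b)\ge(t+b)\{1-C\phi(t)\}$. For $K$ large enough, the next look is therefore at least $2\lambda/3$.

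\emph{Middle stretch.} Let $2\lambda/3\le t<\tau$. Then $0<G_t\le\lambda/4$ on $\cE$, and $g(t+k)-g(t)\ge4k/3$. By \eqref{rule2}, $b\le3G_t+1\le2t$, so $\phi(t)\le\sqrt2\,\phi(b)$. Now \eqref{step} gives $G_{t+b}\le C\{b\phi(b)+\ell\}$. In terms of $w=\log(1+G_t/\ell)$ and its value $w'$ at the next look,
\[
w'\le\tfrac12w+\tfrac12\log(1+w)+C .
\]
While $w$ exceeds a suitable constant $C_1$, this gives $w'\le\frac12w(1+w^{-1/2})\le\frac34w$. The product of the factors $1+w^{-1/2}$ is therefore bounded. Initially $w\le\log(\lambda/\ell)$. So at most $\log_2\log(\lambda/\ell)+C$ steps lead to $w\le C_1$, and hence to a look $t\ge\nu(e^{C_1}\ell)$.

\emph{Late stretch.} So far at most $\log_2\log\lambda+C\le\ell^2$ operations have been used, which justifies the use of \eqref{step}. Take $c_0\le\kappa e^{-C_1}$. By Lemma \ref{lem2}(i), the remaining operations contribute at most $\log_2\ell+C$ to the mean.
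\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm2}(ii)}]
By the reduction, take an invariant scheme with $\PP(N\ne N')\le2e^{-\ell}$. Note that $\ell\ge\log\log\lambda$ is large. We construct disjoint intervals, nearly all of which must contain a look.

Let $\nu\ge m-1$ be a stopping time and $b$ an $\cF_\nu$-measurable positive integer. Let $A\in\cF_\nu$ be contained in $\{\nu\le\tau\}$, and suppose that
\begin{equation}\label{danger}
\PP(G_{\nu+b}\le0\mid\cF_\nu)\ge ce^{-\ell/2}\quad\text{on }A .
\end{equation}
Whether $[\nu,\nu+b]$ contains a look is known at time $\nu$, because the first look from $\nu$ onwards was fixed earlier. If it contains none, $A$ holds and $G_{\nu+b}\le0$, then $\tau$ is not a look, so $N\ne N'$. Hence
\begin{equation}\label{window}
\PP\big(A,\ \text{no look in }[\nu,\nu+b]\big)\le Ce^{-\ell/2}.
\end{equation}

\emph{Early intervals.} Let $s_1=\lceil\lambda^{1/4}\rceil$ and $s_{i+1}=\lceil2\sqrt{\lambda s_i}\rceil+1$. Use the intervals $[s_i,s_{i+1})$ with $s_{i+1}\le\kappa\ell^2/\lambda$. Take $\nu=s_i$, $\nu+b=s:=s_{i+1}-1$ and $A=\{S_\nu\le2\nu,\ \tau\ge\nu\}$. On $A$ we have $S_\nu\le s^2/(2\lambda)$. By \eqref{small} and $\log x\le\sqrt x$, the probability in \eqref{danger} is at least
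\[
\PP\{S_s\le s^2/(2\lambda)\}\ge c\{s/(2\lambda)\}^s\ge ce^{-\sqrt{2\lambda s}}\ge ce^{-\ell/2}.
\]
Since $s_{i+1}\le3\sqrt{\lambda s_i}$, we have $\log(9\lambda/s_{i+1})\ge2^{-i-1}\log\lambda$. So there are at least $\log_2\{\log\lambda/\log(e\lambda/\ell)\}-C$ early intervals.

\emph{Middle intervals.} Let $y_0=\lambda/8$ and $y_{i+1}=\sqrt{\kappa\ell y_i}$. Use the intervals $[\nu(y_i),\nu(y_{i+1}))$ with $y_i\ge\ell$. Since $\log\{y_i/(\kappa\ell)\}$ halves at each step, there are at least $\log_2\log(e\lambda/\ell)-C$ of them.

Write $y=y_i$, $z=y_{i+1}\in[\ell/100,\,y/100]$, $\nu=\nu(y)$ and $A=A(y)\cap\{\tau\ge\nu\}$. The conditional mean of $G_{\nu+k}$ is
\[
\gamma(k)=G_\nu+k-g(\nu+k)+g(\nu).
\]
By \eqref{atnu}, on $A$ it decreases by between $1/3$ and $3$ at each step $k\le3y$. Let $b$ be the least $k\ge1$ with $\gamma(k)\le2z$. Then $y/4\le b\le3y$. Condition \eqref{danger} holds because, by \eqref{small},
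\[
\PP(S_b'\le b-2z\mid\cF_\nu)\ge ce^{-32z^2/y}=ce^{-32\kappa\ell}.
\]
Moreover, $\gamma(k)>2z-3\ge3z/2$ for $k\le b$. By \eqref{tail}, we have $\nu+b<\nu(z)$ except with conditional probability $e^{-cz^2/y}\le e^{-c\ell}$.

\emph{Late intervals.} Now let $y_0=\kappa\ell$ and follow \eqref{halve} with the minus sign. Use the intervals $[\nu(y_i),\nu(y_{i+1}))$ with $y_i\ge\kappa^{-4}$. There are at least $\log_2\ell-C$ of them.

With $y=y_i$, define $\nu$ and $A$ as for the middle intervals, and take $b=\lceil y(1+8\eta)/2\rceil\le y$. By \eqref{slope}, $g(\nu+b)-g(\nu)\ge y(1+\eta)$. So the probability in \eqref{danger} is at least
\[
\PP(S_b\le\eta b)\ge c(y/\ell)^y\ge c\kappa^{\kappa\ell}\ge ce^{-\ell/2}.
\]
Except with conditional probability $e^{-c\sqrt y}$, we have $S'_k\ge k-y^{3/4}$ for all $k\le b$. For these $k$ we then get
\[
G_{\nu+k}\ge y-3-b(1+7\eta)-y^{3/4}>y_{i+1},
\]
so $\nu+b<\nu(y_{i+1})$.

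\emph{Counting.} The early intervals lie below $\lambda/2$. The middle intervals use levels above $\kappa\ell$, and the late intervals use levels at most $\kappa\ell$. So all the intervals are disjoint, and there are at least $\Psi-C$ of them. Discard some if necessary so that there are at most $\Psi$, and note that $\Psi\le C\min(\ell,\log\lambda)$.

In every case $\PP(A^c)\le C/\lambda$ by \eqref{basic}. By \eqref{window}, the expected number of intervals without a look is at most
\[
C\Psi\,(\lambda^{-1}+e^{-c\ell})+\sum_{\text{late}}e^{-c\sqrt{y_i}}\le C .
\]
Hence $\E\min(\xi,\lambda)\ge\Psi-C$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm3}(i)}]
Put $\lambda=3\Lambda/2$ and $B=2+\eps\Lambda$. By the reduction, take an invariant scheme with $\TV(N,N')\le B/\Lambda$ at $n^*=\lambda$ and at $n^*=\lambda/(1+u)$, where $u=\pm\lambda^{-1/2}$. Probabilities refer to $n^*=\lambda$ unless marked otherwise. Let
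\[
T=N-1,\qquad D_t=S_t-2t+\lambda .
\]
Set $t_0=0$, and $t_j=T$ for $j>\xi$. We show that $|D|$ cannot become small in a few operations, although it must be small at $T$.

\emph{Step 1.} We claim that
\[
\E\big[(1+|D_{t_{j+1}}|)^{-1/2}\mid\cF_{t_j}\big]\le C(1+|D_{t_j}|)^{-1/4}.
\]
Let $x=|D_{t_j}|$ and $b=t_{j+1}-t_j$. We may assume $x\ge4$. If $b<x/2$, Chebyshev's inequality gives $|D_{t_{j+1}}|\ge x/4$ except with probability $C/x$. If $b\ge x/2$, the conditional density of $D_{t_{j+1}}$ is at most $C/\sqrt x$, and the claim follows by splitting the expectation at $|D_{t_{j+1}}|=\sqrt x$.

By Jensen's inequality, $p_j=\E(1+|D_{t_j}|)^{-1/2}$ satisfies $p_{j+1}\le C\sqrt{p_j}$. Also $p_0\le\lambda^{-1/2}$. With $z_j=\lambda^{2^{-j-1}}$, we get $p_j\le C/z_j$, and so
\begin{equation}\label{far}
\PP(|D_{t_j}|\le z_j)\le Cz_j^{-1/2}.
\end{equation}

\emph{Step 2.} Let $0<\omega\le\log\lambda$ and $I=\{t:|t-\lambda|\le\omega\sqrt\lambda\}$. On $\cE\cap\{\tau\ge\lambda/2\}$, \eqref{atnu} with $y=0$ gives $|\tau-\lambda|\le2|S_\tau-\tau|+7$. By Wald's identity, $\E(S_\tau-\tau)^2=\E\tau/a\le C\lambda$. Also $D_t=G_t+(t-\lambda)^2/\lambda+t/\lambda$. Therefore
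\begin{equation}\label{near}
\PP(\tau\notin I)\le C\omega^{-2}+C/\lambda,\qquad |D_\tau|\le\omega^2+3\quad\text{on }\{\tau\in I\}.
\end{equation}
On $\cF_t$, the likelihood ratio of $n^*=\lambda/(1+u)$ to $n^*=\lambda$ is $(1+u)^{at}e^{-auS_t}$. Hence
\[
\E[e^{-auD_T};T\in I]=\sum_{t\in I}e^{au(2t-\lambda)}(1+u)^{-at}\,\PP_{\lambda/(1+u)}(T=t),
\]
and the same identity holds for $\tau$. The weights are at most $\exp\{au(t-\lambda)+atu^2\}\le e^{\omega+2}$. Using both signs of $u$ and the three total variation bounds,
\[
\E[\cosh(auD_T)-1;T\in I]\le\E[\cosh(auD_\tau)-1;\tau\in I]+Ce^\omega B/\lambda .
\]
By \eqref{near}, the first term on the right is at most $Ce^\omega/\lambda$. Since $\cosh x-1\ge x^2/2$, we obtain $\E[D_T^2;T\in I]\le Ce^\omega B$.

\emph{Step 3.} Suppose that $z_j\ge B$, and take $\omega=\frac12\log z_j$. Then $\PP(T\in I,\,|D_T|>z_j)\le Cz_j^{-1/2}$. On $\{\xi\le j\}$ we have $t_j=T$. So \eqref{far} and \eqref{near} give
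\[
\PP(\xi\le j)\le Cz_j^{-1/2}+C(\log z_j)^{-2}+CB/\lambda .
\]
The number $J$ of indices $j\ge0$ with $z_j\ge B$ is $\log_2(\log\lambda/\log B)+O(1)$, and $J=0$ if $B>\sqrt\lambda$. Since $\log z_j$ halves at each step and $B\ge2$, these $J$ bounds have a bounded sum. Hence $\E\min(\xi,\lambda)\ge\sum_{j<J}\PP(\xi>j)\ge J-C$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm3}(ii)}]
The scheme approaches the boundary in a few batches and then simulates the rest of the path. All bounds are uniform in $\lambda\in[\Lambda,2\Lambda]$. Put
\[
r=\log\Lambda,\qquad y=(\eps\Lambda)^{1/5}\in[r^8,\Lambda^{1/5}],\qquad b=\lceil2y\rceil,\qquad t_\circ=\lceil\Lambda/2\rceil .
\]
The quantity $\Gamma_t=dU_{t+1}-(t+1)=\lambda G_t/t$ is observable. Let $\zeta(z)=\inf\{t\ge t_\circ:\Gamma_t\le z\}$ and $\zeta=\zeta(y)$. Then $Q=\min\{\zeta(0)-\zeta,\,b\}$ is the least $k\ge0$ with
\begin{equation}\label{Q}
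\Gamma_\zeta+(\lambda/\zeta)(S_{\zeta+k}-S_\zeta)\le2k+k(k+1)/\zeta,
\end{equation}
truncated at $b$. Define $\tilde Q$ in the same way, replacing $(\lambda/\zeta)(S_{\zeta+k}-S_\zeta)$ by $\tilde S_k$, where $\tilde S$ is an independently simulated copy of the walk. Thus $\tilde Q$ can be computed at time $\zeta$ without knowing $\lambda$.

By \eqref{tail} and a union bound, there is an event $\cE'$ of probability at least $1-1/\Lambda$ on which $|S_{t'}-S_t-(t'-t)|\le Cr\sqrt{t'-t}$ for all $0\le t\le t'\le3\Lambda$. On $\cE'$, for $t_\circ\le t\le t'\le3\Lambda$,
\begin{equation}\label{mod}
|\Gamma_t-(\lambda-t)|\le Cr\sqrt\Lambda,\qquad |\Gamma_{t'}-\Gamma_t+(t'-t)|\le Cr\sqrt{t'-t}.
\end{equation}
So on $\cE'$, both $\zeta$ and $\zeta(0)$ lie in an interval $I=[\lambda-Cr\sqrt\Lambda,\,\lambda+Cr\sqrt\Lambda]$. Also $\Gamma_\zeta\ge y-Cr$ and $\zeta(0)\le\zeta+b$. With \eqref{basic}, this gives $\PP(\tau\ne\zeta+Q)\le C/\Lambda$.

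\emph{Step 1: the scheme.} After the pilot, go to $t_\circ$. From a look $t$ with $\Gamma_t>y$, take $\lceil\Gamma_t-w\rceil$ observations, where $w=\max\{y/2,\,r^2\sqrt{\Gamma_t}\}\le\Gamma_t/2$. On $\cE'$, \eqref{mod} shows that the new look is at most $3\Lambda$ and that the new value of $\Gamma$ lies in $[w/2,2w]$. As long as $\Gamma$ stays above $y$, after $j$ such steps it is at most
\[
4r^4(2\Lambda)^{2^{-j}}\le4\sqrt y\,(2\Lambda)^{2^{-j}}.
\]
So within $J=\lceil\log_2(\log\Lambda/\log y)+C\rceil$ steps we reach a look $t$ with $y/4\le\Gamma_t\le y$.

At the first of these looks with $\Gamma_t\le y$, the value of $\zeta$ is known. Compute $\tilde Q$, and end at $\max\{t,\zeta+\tilde Q\}$ with at most one more batch. If no such look occurs within $J$ steps, stop. Then $\xi\le J+3$ always, which is the required count.

On $\cE'$ we have $\Gamma_\zeta-\Gamma_t\le3y/4$, so \eqref{mod} gives $t-\zeta\le0.8y$. By the definition of $\tilde Q$, the event $\tilde Q\le0.8y$ then requires $\tilde S_k\le k-0.1y$ for some $k\le0.8y$. This has probability at most $e^{-cy}$. Hence $\PP(N-1\ne\zeta+\tilde Q)\le C/\Lambda$. It remains to compare the laws of $\zeta+\tilde Q$ and $\zeta+Q$.

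\emph{Step 2: a shift of $\zeta$ is hard to detect.} Let $Z=S_{\zeta+b}-S_\zeta$. We claim that
\begin{equation}\label{shift}
\TV\big((\zeta+1,Q,Z),\,(\zeta,Q,Z)\big)\le Cr^2/\sqrt\Lambda .
\end{equation}
The density of $S_{t_\circ}$ is unimodal and at most $C/\sqrt\Lambda$. Conditioning on the extra increment gives $\TV(S_{t_\circ+1},S_{t_\circ}+2)\le C/\sqrt\Lambda$. So there is a copy $\hat S$ of the walk with $\hat S_{t+1}=S_t+2$ for all $t\ge t_\circ$, except with probability $C/\sqrt\Lambda$.

For $z\in\{0,y\}$, the condition $\Gamma_t\le z$ reads $S_t\le g_z(t):=t(t+1+z)/\lambda$. For $t$ within distance $1$ of $I$, we have $g_z(t+1)-g_z(t)=2+O(r/\sqrt\Lambda)$. By the density bound, the events $\{S_t\le g_z(t)\}$ and $\{S_t+2\le g_z(t+1)\}$ differ with probability at most $Cr/\Lambda$. There are $O(r\sqrt\Lambda)$ such $t$. So, except with probability $Cr^2/\sqrt\Lambda$, both passage times of $\hat S$ exceed those of $S$ by exactly one. The two walks then have the same $Q$ and $Z$, which proves \eqref{shift}.

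\emph{Step 3: cancellation.} Put $R(t,s)=(\lambda/t)^{ab}\exp\{-a(\lambda/t-1)s\}$. Weighting by $R(\zeta,Z)$ leaves the law on $\cF_\zeta$ unchanged and multiplies the scale of the next $b$ increments by $\zeta/\lambda$. By \eqref{Q}, for any function $0\le f\le1$,
\begin{equation}\label{cancel}
\E f(\zeta+\tilde Q)-\E f(\zeta+Q)=\E\big[\{f(\zeta+Q)-f(\zeta)\}\{R(\zeta,Z)-1\}\big].
\end{equation}
The event $\{\zeta\notin I\}\cup\{Z>2b\}$ has probability $O(1/\Lambda)$ both with and without the weight. For $t$ within distance $b$ of $I$ and $0\le s\le2b$, we have
\[
|R(t,s)-1|\le Cyr/\sqrt\Lambda,\qquad |\partial R(t,s)/\partial t|\le Cy/\Lambda .
\]
Let $\varphi(t,s)=f(t)\{R(t,s)-1\}$ on this set, and $\varphi=0$ elsewhere. Then \eqref{cancel} equals
\[
\sum_{k=0}^b\E\big[\varphi(\zeta+k,Z)-\varphi(\zeta,Z);\,Q=k\big]+O(y^2/\Lambda).
\]
By \eqref{shift} applied $k$ times, the $k$th term is at most $Ckyr^3/\Lambda$ in absolute value. Altogether,
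\[
\TV(N,N')\le Cy^3r^3/\Lambda\le y^5/\Lambda=\eps .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Remark \ref{remliu}}]
The bounds \eqref{far} and \eqref{near} do not use the total variation assumption. With probability tending to one, they give $|D_{t_j}|>z_j$ and $|D_\tau|\le z_j/2$, while $T=\tau$ by hypothesis. A single observation changes $D$ by at most $3$ in mean absolute value. By Wald's identity, $3\,\E\xi\ge\E|D_T-D_{t_j}|\ge\{1-o(1)\}z_j/2$.
\end{proof}

\end{document}
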